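# Distributed Task Management Beyond Social Concavity: A Sharp Threshold and Optimal Bandit Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Maghsudi model task allocation among fog nodes as a proportional allocation game with efficiency indices $\rho$. They give regret bounds $\tilde O(T^{3/4})$ and $\tilde O(T^{5/6})$ and deduce convergence to equilibrium from social concavity. We show that the game is neither socially concave nor monotone, and we determine how it can nevertheless be learned. First, no-regret play forces average convergence in every instance with indices at least $\rho$ if and only if $\rho\ge1/2$. In that range, regret bounds the cumulative squared distance to equilibrium. Second, we give an uncoupled bandit strategy for all $\rho>0$, and for general smooth concave valuations. It has regret $\tilde O(\sqrt T)$ against arbitrary opponents. In self-play, its squared distance to equilibrium is $\tilde O(t^{-1/2})$ in every round, and its dynamic regret is $\tilde O(\sqrt T)$. The constants are polynomial in the size and conditioning of the game, and all three exponents are optimal.

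## I. Introduction

Fog nodes that compete for offloaded tasks must choose their requests without knowing one another's capabilities. In the model of Cheng and Maghsudi [1], each task is divided in proportion to the requests, and a node observes only its own noisy utility. Their main result is that two bandit strategies, BGAM and LBWI, have regret $\tilde O(T^{3/4})$ and $\tilde O(T^{5/6})$ and lead the nodes to the unique Nash equilibrium.

That result has three limitations. Its convergence argument assumes $\rho>1/2$, whereas the experiments in [1] use indices as small as $0.18$. It controls averaged play, not the requests submitted in a given round. Finally, it relies on social concavity, which we show to fail. Our contributions are the following.

- We find the exact range in which regret alone guarantees convergence. For $\rho\ge1/2$, arbitrary and possibly different no-regret learners converge on average, at the rate of their regret. For every $\rho<1/2$ this can fail (Proposition 3).
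- We give a strategy that works on both sides of this threshold. It combines $\tilde O(\sqrt T)$ adversarial regret with a $\tilde O(t^{-1/2})$ last-iterate rate, with polynomial constants (Proposition 4). It handles the discontinuity at zero requests and degenerate boundary equilibria.
- We prove matching lower bounds within the model of [1] (Proposition 5).

Section II reviews earlier work. Sections III and IV describe the model and the game. Section V contains the two main results, and Section VI the lower bound. Section VII concludes, and the proofs are in the Appendix.

## II. Related Work

Proportional allocation is also known as the Kelly mechanism. Uniqueness of its equilibrium is classical [2], [3]. Even-Dar *et al.* [4] prove that no-regret play converges on average in socially concave games, which include the case of linear valuations. Ben Mazziane *et al.* [5] prove convergence of gradient methods under a monotonicity condition, which they verify for logarithmic valuations. Ghosh [6], extending [7], proves that continuous-time best-response dynamics converge for general concave valuations. Those dynamics use exact best responses.

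Under bandit feedback, Bravo *et al.* [8] obtain squared distance $O(t^{-1/3})$ in strongly monotone games. Ba *et al.* [9] improve this to $\tilde O(t^{-1/2})$, together with $\tilde O(\sqrt T)$ regret for smooth, strongly concave rewards. Dong *et al.* [10] treat merely monotone games. Proposition 2 shows that none of [4], [5], [8]–[10] covers the game of [1]. For a single learner, $\tilde O(\sqrt T)$ regret is known [11], [12], and we use [12] as a subroutine.

Our proofs borrow several ideas. Linearizing valuations at the equilibrium comes from [2]. Testing a benign hypothesis and switching to a robust algorithm follows [13]. Using earlier negative regret to pay for a change of regime appears in [11]. Our Lyapunov function is a truncated form of Hilbert's projective metric. The lower bound is a two-point argument of the kind used in [14].

## III. System Model

There are $K\ge2$ nodes and $M$ tasks. Node $k$ submits a request, or bid, $\mathbf x_k\in[0,1]^M$. Put
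$$S_m=\sum_kx_{k,m},\qquad y_{k,m}=S_m-x_{k,m},\qquad a_{k,m}=x_{k,m}/S_m,$$
with $a_{k,m}=0$ if $S_m=0$. As in [1, eq. (6)], the utility is $u_k=\sum_mu_{k,m}$, where
$$u_{k,m}=\varphi_{k,m}(a_{k,m})+\epsilon_{k,m}S_m-\kappa_{k,m}x_{k,m}$$
and $\epsilon_{k,m},\kappa_{k,m}\ge0$. The net cost is $\omega_{k,m}=\kappa_{k,m}-\epsilon_{k,m}$.

We allow any concave valuation $\varphi_{k,m}\in C^2[0,1]$ with $\varphi_{k,m}(0)=0$ and $\varphi'_{k,m}>0$. The valuations in [1] are
$$\varphi_{k,m}(a)=\rho_{k,m}\big(1-e^{-a/\rho_{k,m}}\big).\tag{1}$$

Throughout, we exclude tasks that are monopolized at no cost.

**Assumption 1.** No task has a node with $\omega_{k,m}\le0$ while $\omega_{l,m}\ge\varphi'_{l,m}(0)$ for all $l\ne k$.

This holds when all net costs are positive. For (1), it also holds when all net costs are below $1$, as in the experiments of [1].

## IV. Problem Formulation

In round $t$, the nodes simultaneously submit a profile $\mathbf X^t$. Node $k$ observes $u_k(\mathbf X^t)$ plus independent centered Gaussian noise. Opponents may adapt to the past. Write $u_k^t(\cdot)=u_k(\cdot,\mathbf X^t_{-k})$. The *regret* and the *dynamic regret* are
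$$R_k(T)=\sup_{\mathbf x}\sum_{t\le T}\big[u_k^t(\mathbf x)-u_k^t(\mathbf x_k^t)\big],\qquad D_k(T)=\sum_{t\le T}\sup_{\mathbf x}\big[u_k^t(\mathbf x)-u_k^t(\mathbf x_k^t)\big].$$
The regret $R_{k,m}$ on a single task is defined likewise, so that $R_k=\sum_mR_{k,m}$. The objective posed in [1, eq. (7)] is $\mathbb E D_k$, while the proofs there concern $R_{k,m}$.

### A. Task Allocation Game

When discussing one task, we omit $m$ and write $u_k(x,y)$ for the utility of bid $x$ against the opposing total $y$. For $S>0$, the marginal utility is
$$g_k=\frac{\psi_k(a_k)}{S}-\omega_k,\qquad\psi_k(a)=(1-a)\varphi_k'(a).$$

**Definition 1.** A single-task game is *monotone* if there are weights $\lambda_k>0$ with $\sum_k\lambda_k(g_k(x)-g_k(x'))(x_k-x_k')\le0$ on $(0,1]^K$. It is *socially concave* [4] if some positively weighted sum of the utilities is jointly concave and each utility is convex in the opponents' bids.

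**Proposition 1.** The game has a unique pure Nash equilibrium $\mathbf X^*$. At $\mathbf X^*$, every task has at least two positive bids.

*Proof.* See Appendix B.

**Proposition 2.** With strictly concave valuations, such as (1), no single-task game is monotone or socially concave.

*Proof.* See Appendix C.

The corresponding arguments in [1] check concavity in one node's bid at a time, which does not give either joint property.

A *condition number* of the game is any $H\ge2$ that bounds $K$, $M$, all $\epsilon_{k,m}$ and $\kappa_{k,m}$, and the standard deviation of the noise, and that satisfies
$$1/H\le\varphi'_{k,m}\le H,\qquad|\varphi''_{k,m}|\le H,\qquad y^*_{k,m}\ge1/H.$$
Every instance has one, by Proposition 1. The letters $C$ and $c$ denote positive constants of the form $H^{O(1)}$ and $H^{-O(1)}$, which may change from line to line.

## V. Equilibrium Implementation via No-Regret Strategies

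### A. Arbitrary No-Regret Strategies

We first consider nodes that control their regret on each task, as in [1].

**Proposition 3.**

(i) Suppose that $1/H\le-\varphi''_{k,m}\le2\varphi'_{k,m}$ for all $k,m$. For (1), this holds with a suitable $H$ whenever all $\rho_{k,m}\ge1/2$. Then every sequence of profiles satisfies
$$\sum_{t\le T}\|\mathbf X^t-\mathbf X^*\|^2+\sum_kD_k(T)\le C\sum_{k,m}\max\{R_{k,m}(T),0\}.$$

(ii) For every $\rho\in(0,1/2)$, there is a single-task game of type (1), with all indices equal to $\rho$, and a periodic sequence of profiles with the following properties. Every node's regret is bounded above, and neither the profiles nor their time averages converge to $\mathbf X^*$.

*Proof.* See Appendix D.

Part (i) establishes average convergence in the range considered in [1], and it also converts regret into dynamic regret. By part (ii), no regret bound can give convergence in general below that range. A specific update rule is needed there.

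### B. Bandit Multiplicative Sign Ascent

In bandit multiplicative sign ascent (BMSA), each node keeps an *anchor* $\mathbf z\in[0,1]^M$ and usually bids it. Occasional probes estimate the gain from raising or lowering each coordinate. After a block of rounds, the node multiplies or divides each shifted coordinate by a factor common to all nodes, or leaves it unchanged. An unexpectedly large gain triggers a switch to the algorithm $\mathcal B$ of Theorem 2 in Appendix A.

The inputs are an integer $\Lambda$ and a confidence level $\delta\in(0,1)$. Table I gives the parameters of epoch $j=0,1,\dots$. We add the subscript $j$ when needed.

**Table I. Parameters in epoch $j$**

| Parameter | Meaning |
|---|---|
| $\tau=\Lambda^{-1}$ | shift |
| $\gamma=\Lambda^{-41}$ | probing probability |
| $N=\Lambda^{15}$ | number of blocks |
| $\eta=\Lambda^{-5}2^{-j}$ | step size |
| $r=\Lambda^{19}\eta$ | probing radius |
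| $\theta=\Lambda^{-2}\eta^2$ | threshold for moving |
| $\Theta=\Lambda^{18}\eta^2$ | threshold for switching |
| $L=\Lambda(j+\lceil\ln(e/\delta)\rceil)$ | confidence parameter |
| $n=(\Lambda L^2/(\gamma\theta))^2=\Lambda^{108}L^416^j$ | block length |

**Algorithm 1 (BMSA for one node).** Start with $\mathbf z=(1,\dots,1)$. In each block of each epoch, do the following.

1. For each direction $v\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_M\}$, let $\bar s_v$ be the largest $s\le r$ with $\mathbf z+sv\in[0,1]^M$. Start a copy of EXP3.P (Theorem 1) with the $L+2$ arms $0,\bar s_v,\bar s_v/2,\dots,2^{-L}\bar s_v$. Set its score $V_v=0$.
2. In each of the $n$ rounds:
   - Each copy draws an arm $s_v$.
   - Independently draw a label $J$. It equals each direction with probability $\gamma$, equals $0$ with probability $\gamma$, and is "idle" otherwise.
   - Bid $\mathbf z+s_vv$ if $J$ is a direction $v$, and bid $\mathbf z$ otherwise. Let $Y$ be the observation, clipped to $[-L,L]$.
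   - Give each copy $v$ the reward $w_v=\gamma^{-1}(\mathbf 1\{J=v\}-\mathbf 1\{J=0\})Y+\eta s_v$, and add $w_v/n$ to $V_v$.
   - If some $V_v>\Theta$, switch permanently to $\mathcal B$.
3. For each task $m$, if $V_{\varsigma\mathbf e_m}>\theta$ for exactly one sign $\varsigma$, replace $z_m$ by $e^{\varsigma\eta}(z_m+\tau)-\tau$, clipped to $[0,1]$.

#### 1) Complexity

Before a switch, a round takes $O(ML)$ operations and memory. The nodes share a clock and the inputs $\Lambda,\delta$, and they exchange no messages. Each node uses one observation per round for all its tasks together.

#### 2) Regret and Convergence Analysis

**Proposition 4.** There is an absolute constant $A$ such that the following holds whenever $\Lambda\ge H^A$.

(i) Against arbitrary opponents, a node using BMSA has, for every $T$,
$$\mathbb E R_k(T)\le\Lambda^A\sqrt T\,\ln^5(eT/\delta).$$

(ii) If all nodes use BMSA, then with probability at least $1-\delta$, simultaneously for all $t$, $T$ and $k$,
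$$\|\mathbf X^t-\mathbf X^*\|^2\le\frac{\Lambda^A\ln^2(et/\delta)}{\sqrt t},\qquad D_k(T)\le\Lambda^A\sqrt T\,\ln^2(eT/\delta).$$

*Proof.* See Appendix E.

**Remark 1.** Part (ii) concerns the submitted bids, including probes. If the horizon $T$ is known, one can take $\Lambda=\lceil\ln T\rceil$ and $\delta=1/T$. This choice needs no knowledge of $H$, and the bounds apply once $\ln T\ge H^A$.

## VI. Lower Bound

**Proposition 5.** Fix $T$ and any joint strategy, even a centralized one that sees all observations. There is a game of type (1), with $K=2$, $M=1$, $\rho=1$, unit noise variance and $H=3$, in which
$$\mathbb E\sum_{t\le T}\|\mathbf X^t-\mathbf X^*\|^2\ge\frac{\sqrt T}{256},\qquad\mathbb E[D_1(T)+D_2(T)]=\Omega(\sqrt T).$$
Every single-node strategy also has expected regret $\Omega(\sqrt T)$ against a constant opponent in some such game.

*Proof.* See Appendix F.

Thus the three rates in Proposition 4 are optimal in $t$ and $T$ up to logarithmic factors.

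## VII. Conclusion

Regret minimization alone implements the equilibrium of the task allocation game when all efficiency indices are at least $1/2$, and this threshold is sharp. A multiplicative sign rule implements it for all indices, with optimal rates. We did not optimize the powers of $\Lambda$, and they are too large for practical use. The best dependence on $K$, $M$ and the conditioning remains open.

## VIII. Appendix

### A. Auxiliary Results

**Theorem 1** (EXP3.P [15]; see [16, Thm. 3.2]). Consider $q\ge2$ arms and $n$ rounds, with rewards in $[0,1]$ chosen by an adaptive adversary. Suitably tuned, EXP3.P has regret at most $5.15\sqrt{nq(L+\ln q)}$ with probability at least $1-e^{-L}$.

**Theorem 2** ([12]). Consider adaptively chosen convex losses with values in $[0,1]$ on a convex body in $\mathbb R^d$, observed through bandit feedback with subgaussian noise. There is an algorithm whose regret over $n$ rounds is $O\big(d^{3/2}\sqrt{\ln(ed)}\,\sqrt n\ln^5(nd/\delta')\big)$ with probability at least $1-\delta'$, for $\delta'\in(0,1/2)$.

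Padding with zero losses shows that both bounds also hold for any fixed prefix of the rounds. Rescaling and the doubling trick turn Theorem 2 into an algorithm $\mathcal B$ for our utilities, with expected regret at most $C\sqrt T\ln^5(eT)$ for every $T$.

For one task, write $p_k=x_k^*/S^*$ and $g_k^*=g_k(x^*)$. The equilibrium condition is
$$g_k^*(x-x_k^*)\le0\quad\text{for all }x\in[0,1].\tag{2}$$

**Lemma 1.** Fix a node and a task, and omit both indices.

(i) For every $y\in[0,K-1]$, the function $u(\cdot,y)$ is concave, $u(x,y)+\omega x$ is nondecreasing in $x$, and $|u|\le C$.

(ii) For $S>0$, we have $|\partial_xg|,|\partial_yg|\le C/S^2$ and $\partial_xg\le-cy$.

(iii) For all $x,z,b\in[0,1]$ and $y\in[0,K-1]$,
$$u(x,y)-u(z,y)+b|x-z|\le|g^*||z-x^*|+C\big(|z-x^*|^2+|y-y^*|^2+b^2\big).$$

*Proof.* We have $1/H\le-\psi'\le2H$ and
$$\partial_xg=\frac{(1-a)\psi'(a)-\psi(a)}{S^2},\qquad\partial_yg=\frac{-a\psi'(a)-\psi(a)}{S^2}.\tag{3}$$
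This gives (ii), and concavity for $y>0$. For $y=0$, the utility is affine on $(0,1]$ and lies below its right limit at $0$, so it is again concave. The rest of (i) is immediate.

If $|y-y^*|>1/(2H)$, then (iii) follows from boundedness. Otherwise $y\ge1/(2H)$, and (ii) bounds the left side by
$$g^*(x-z)+C\big(|z-x^*|+|y-y^*|+b\big)|x-z|-c(x-z)^2.$$
By (2), $g^*(x-z)\le|g^*||z-x^*|$. Maximizing the remaining terms over $|x-z|$ gives (iii). ∎

Taking $z=x^*$ and $b=0$ in (iii), and summing over tasks and rounds, gives
$$D_k(T)\le R_k(T)+C\sum_{t\le T}\|\mathbf X^t-\mathbf X^*\|^2.\tag{4}$$

### B. Proof of Proposition 1

The tasks separate, so fix one. We use share functions as in [3]. The zero profile is not an equilibrium, because an arbitrarily small bid wins the whole task.

For $S>0$, the function $a\mapsto\psi_k(a)-\omega_kS$ is strictly decreasing on $[0,\min(1,1/S)]$. Let $\alpha_k(S)$ be its zero. If it is negative throughout, take the left endpoint, and if it is positive throughout, take the right endpoint.

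By the first-order conditions, every equilibrium has $a_k=\alpha_k(S)$, and hence $\sum_k\alpha_k(S)=1$. Conversely, a root of this equation at which all $\alpha_k<1$ gives the equilibrium $x_k=S\alpha_k(S)$.

Each $\alpha_k$ is continuous and nonincreasing, and is strictly decreasing while its value lies in $(0,1)$. It tends to $1$ as $S\to0$ and to $0$ as $S\to\infty$. So a root exists.

If $\alpha_k=1$ at a root, then $S\le1$, $\omega_k\le0$, and $\varphi_l'(0)\le\omega_lS\le\omega_l$ for all $l\ne k$. Assumption 1 excludes this. Hence at least two shares lie in $(0,1)$ at every root, and strict decrease makes the root unique. ∎

### C. Proof of Proposition 2

Monotonicity makes the symmetric part of the matrix $(\lambda_k\,\partial g_k/\partial x_l)$ negative semidefinite. By continuity, this also holds at $(1,0,\dots,0)$. There, (3) gives
$$\partial g_1/\partial x_1=0,\qquad\partial g_1/\partial x_2=\varphi_1'(1),\qquad\partial g_2/\partial x_1=-\varphi_2'(0).$$
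The zero diagonal entry forces $\lambda_1\varphi_1'(1)=\lambda_2\varphi_2'(0)$. Exchanging the nodes gives $\lambda_2\varphi_2'(1)=\lambda_1\varphi_1'(0)$. The product of these equations contradicts $\varphi_k'(1)<\varphi_k'(0)$.

Social concavity would make $f(x)=\sum_k\lambda_k\varphi_k(a_k)$ concave on $(0,1]^K$. Since $f$ is invariant under scaling,
$$f\big((x+\varepsilon x')/2\big)\ge\big(f(x)+f(x')\big)/2\qquad(0<\varepsilon\le1).$$
Letting $\varepsilon\to0$ gives $f(x)\ge f(x')$ for all $x,x'$. So $f$ is constant, which contradicts its strict concavity in the shares. ∎

### D. Proof of Proposition 3

**Part (i).** Fix a task and a profile. Put $d_k=x_k-x_k^*$ and $\Delta=S-S^*$. Let
$$\Gamma_k=u_k(x_k^*,y_k)-u_k(x_k,y_k)$$
be the gain from deviating to the equilibrium bid. Define $f_k(y)=\varphi_k(b)$, where $b=x_k^*/(x_k^*+y)$. If $x_k^*=0$, then $f_k\equiv0$. Otherwise,
$$f_k''(y)=\frac{b\,(2\varphi_k'(b)+b\varphi_k''(b))}{(x_k^*+y)^2}\ge\frac{2b(1-b)\varphi_k'(b)}{(x_k^*+y)^2}\ge0.$$

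Let $l$ be a node with the second-largest equilibrium bid. Then $x_l^*\ge c$ and $p_l\le1/2$, and so $f_l''(y)\ge cy$. Note that
$$\int_{y_l^*}^y(y-s)s\,ds=\tfrac16(y-y_l^*)^2(y+2y_l^*)\ge c(y-y_l^*)^2.$$
Taylor's formula and (2) therefore give
$$\begin{aligned}
f_k(y_k)&\ge\varphi_k(p_k)-\varphi_k'(p_k)\,p_k(\Delta-d_k)/S^*+c\,\mathbf 1\{k=l\}(y_l-y_l^*)^2,\\
\varphi_k(a_k)&\le\varphi_k(p_k)+\varphi_k'(p_k)(a_k-p_k)-c(a_k-p_k)^2,\\
\omega_kd_k&\ge\varphi_k'(p_k)(1-p_k)d_k/S^*.
\end{aligned}$$
Since $\Gamma_k=f_k(y_k)-\varphi_k(a_k)+\omega_kd_k$, we obtain
$$\frac{\Gamma_k}{\varphi_k'(p_k)}\ge\frac{d_k-p_k\Delta}{S^*}-(a_k-p_k)+c(a_k-p_k)^2+c\,\mathbf 1\{k=l\}(y_l-y_l^*)^2.$$
Sum over $k$. The first term sums to zero, and the second to $1-\sum_ka_k\ge0$. Moreover,
$$(1-p_l)\Delta=(y_l-y_l^*)+(a_l-p_l)S,\qquad d_k=(a_k-p_k)S+p_k\Delta,$$
and these identities also hold when $S=0$. So the quadratic terms control every $d_k$, and
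$$\|x-x^*\|^2\le C\sum_k\Gamma_k/\varphi_k'(p_k).$$
The sum of $\Gamma_k$ over the rounds is at most $R_{k,m}(T)$. Summing over tasks and applying (4) proves (i).

**Part (ii).** Take one large node and $n$ identical small nodes, all with the same valuation $\varphi$. Ignore the upper bound on bids for now. With $q=1/n$, give the large node net cost $\psi(1-q)$ and each small node net cost $\psi(q/n)$. These costs are positive, and all marginal utilities vanish at
$$x^*=(1-q,\,q/n,\dots,q/n).$$

For fixed $0<y<S$, consider the profile $(S-y,\,y/n,\dots,y/n)$. Let $h(s)=\rho(e^{s/\rho}-1)$. As $n\to\infty$, the deviation gains satisfy
$$\frac{\Gamma_{\rm large}}{\varphi'(1)}\to E(S,y):=h\Big(\frac yS\Big)-h\Big(\frac y{1+y}\Big),\qquad n\Gamma_{\rm small}\to B(S,y):=y\Big(1-\frac1S\Big).$$
For fixed $S$ and $y\to0$,
$$E+B=y^2\Big(1-\frac{1-S^{-2}}{2\rho}\Big)+O(y^3).\tag{5}$$
Since $\rho<1/2$, we can fix $S_1>1$ and a small $y_1>0$ at which $E+B=-3\zeta<0$. Put $w=B(S_1,y_1)+\zeta>0$.

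Play the profile $(S_1,y_1)$ once and the profile $(1/2,\,w/n_1)$ exactly $n_1$ times. The total of $B$ over these rounds is $-\zeta$. By (5), the total of $E$ tends to $-2\zeta$ as $n_1\to\infty$.

Fix a large $n_1$, and then a large $n$ with $q<\min(y_1,w/n_1)$. Every node's total gain from deviating to $x_k^*$ in these rounds is then at most $-\zeta'$, for some $\zeta'>0$. Divide all bids by $S_1$ and multiply all net costs by $S_1$. The gains are unchanged, and all bids now lie in $[0,1]$.

Append $n_2$ rounds at $x^*$. All opposing totals are positive. By Lemma 1(ii), there are $C',c'>0$, independent of $n_2$, such that the total gain from any fixed bid $x$ is at most
$$-\zeta'+C'|x-x_k^*|-c'n_2|x-x_k^*|^2.$$
For large $n_2$, this is negative for all $x$ and $k$. Repeating this sequence periodically keeps every regret bounded above.

In every round away from $x^*$, the small nodes bid strictly more than at $x^*$. These rounds have positive frequency, so neither the profiles nor their averages converge to $x^*$. ∎

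### E. Proof of Proposition 4

The constants $C,c$ do not depend on $\Lambda$, $j$ or $\delta$. We use finitely many inequalities of the form $\Lambda\ge C$, all of which hold when $\Lambda\ge H^A$ and $A$ is large enough.

#### 1) Accuracy of the scores

Fix a node and a block, and number the rounds from the start of the block. For $0\le s\le\bar s_v$, put
$$F_v^t(s)=u^t(\mathbf z+sv)-u^t(\mathbf z)+\eta s.$$
This function is concave and vanishes at $0$.

**Lemma 2.** Given the history before the block, the following holds with probability at least $1-e^{-L/2}$. For every round $t$ up to the end of the block or the switch, every $v$, and every $s\in[0,\bar s_v]$,
$$\frac1n\sum_{i\le t}F_v^i(s)\le2V_v^t+\frac\theta2,\tag{6}$$
$$V_v^t\le\frac1n\sum_{i\le t}F_v^i(s_v^i)+\frac\theta{10},\tag{7}$$
$$\sum_{i\le t}\big[u^i(\mathbf z)-u^i(\mathbf x^i)\big]\le n\theta.\tag{8}$$

We call such a block *good*.

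*Proof.* Replace each noise value $\nu$ by $\nu\mathbf 1\{|\nu|\le L/2\}$. This changes the process with probability at most $2ne^{-L}$. The new noise is centered, and the observations are never clipped.

The reward that copy $v$ would receive for arm $s$ is
$$\gamma^{-1}\big[\mathbf 1\{J=v\}(u^t(\mathbf z+sv)+\nu)-\mathbf 1\{J=0\}(u^t(\mathbf z)+\nu)\big]+\eta s.$$
It does not depend on the arms drawn in that round, and its absolute value is at most $2L/\gamma$. Given the past and the opponents' bids, its mean is $F_v^t(s)$.

For every prefix and every $v$, apply Theorem 1 after rescaling. Also apply Azuma's inequality to each arm's rewards, to the rewards received, and to the sum in (8). Each application fails with probability at most $2e^{-L}$. Otherwise its error is at most
$$CL^2\sqrt n/\gamma=Cn\theta/\Lambda\le n\theta/20.$$
There are at most $CnL$ applications. Since $L\ge\Lambda(j+1)$, the total failure probability is at most $CnLe^{-L}\le e^{-L/2}$.

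This gives (7). It also gives $\bar F(s):=\frac1n\sum_{i\le t}F_v^i(s)\le V_v^t+\theta/10$ for every arm $s$. The arm $0$ shows that $V_v^t\ge-\theta/10$.

If $s\ge2^{-L}\bar s_v$, there is an arm $s'\in[s/2,s]$, and concavity gives $\bar F(s)\le2\max\{\bar F(s'),0\}$. For smaller $s$, the monotonicity in Lemma 1(i) gives
$$\bar F(s)\le\max\{\bar F(2^{-L}\bar s_v),0\}+C2^{-L}.$$
As $C2^{-L}\le\theta/10$, this proves (6).

Finally, given the arms drawn, the summand in (8) has mean $\gamma\sum_v(\eta s_v^i-F_v^i(s_v^i))$. By (7) and $V_v^t\ge-\theta/10$, these means total at most $2M\gamma n(\eta r+\theta/5)\le n\theta/2$. This proves (8). ∎

#### 2) Regret against arbitrary opponents

A score changes by at most $\theta$ in one round. So all scores are at most $2\Theta$ up to and including the round of the switch.

Fix a task $m$ and a comparator $x\in[0,1]$. In a good block, put $d=|x-z_m|$ and
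$$U^t=\sum_{i\le t}\big[u_{k,m}^i(x)-u_{k,m}^i(z_m)\big].$$
If $d\le r$, then (6) gives $U^t\le5n\Theta$. If $d>r$, apply (6) at distance $r$ in the direction of $x$. Concavity and $\eta r=\Lambda\Theta$ then give
$$U^t\le\frac dr\,(5n-\Lambda t)\,\Theta.\tag{9}$$
Thus a complete good block contributes at most $5n\Theta$. If $d>r$, it contributes at most $-(\Lambda-5)n\Theta d/r$.

The last block begun by time $T$ and before the switch may be incomplete. If it is the very first block, then $r>1\ge d$, and it contributes at most $5n\Theta$. Otherwise, mark its quantities with primes, and leave those of its predecessor unprimed. Then
$$r'\ge r/2,\qquad n'\Theta'\le64n\Theta,\qquad d'\le d+r.$$
So the last block contributes at most
$$5n'\Theta'\max(1,d'/r')\le1280\,n\Theta\max(1,d/r).$$
If $d>r$, the predecessor's negative contribution cancels this amount.

Now sum over tasks and add (8). If all blocks are good, the regret up to time $T$ or the switch is at most $C\sum n\Theta$, uniformly in the comparator. The sum runs over the blocks begun by then.

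Let round $T$ lie in epoch $j$ of the schedule. If $j\ge1$, then $T\ge n_{j-1}\ge L_j^416^j$, so
$$\sum n\Theta\le2\Lambda^{131}L_j^44^j\le2\Lambda^{131}L_j^2\sqrt T.$$
If $j=0$, the regret is trivially at most $CT\le C\sqrt{Nn_0T}$. In both cases $L_j\le C\Lambda\ln(eT/\delta)$. Hence, when all blocks are good, the regret before the switch is at most
$$\Lambda^{O(1)}\sqrt T\ln^2(eT/\delta).\tag{10}$$

A block that is not good invalidates only its own bound and that of its successor. Bounding these two trivially adds at most $\sum_jCNn_{j+1}e^{-L_j/2}\le1$ in expectation. Adding the regret of $\mathcal B$ proves part (i).

#### 3) The sign of the marginal utility

Fix a task and a profile $z$ with total $S$. Define
$$\xi_k=\ln\frac{z_k+\tau}{x_k^*+\tau},\qquad\sigma=\ln\frac{S+K\tau}{S^*+K\tau}.$$
Then
$$\min_k\xi_k\le\sigma\le\max_k\xi_k,\qquad|\xi_k|\le\ln(1+\Lambda),\qquad\tau|\xi_k|\le|z_k-x_k^*|\le2|\xi_k|.$$
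The next lemma takes the place of monotonicity.

**Lemma 3.** Suppose that $S\ge\sqrt\tau/(4H^2)$ and $\xi_k\ne0$. Suppose also that $\sigma$ is within $|\xi_k|/\Lambda^2$ of the segment joining $0$ and $\xi_k$. Then
$$\operatorname{sign}(\xi_k)\,g_k(z)\le-|\xi_k|/\Lambda^2.$$

*Proof.* Omit $k$. Write $\psi(a)-\psi(p)=-\beta(a-p)$ with $\beta\in[1/H,2H]$, and put
$$\chi=\frac{\psi(p)S}{\beta S^*},\qquad\pi=\frac{x^*+\tau}{S^*+K\tau},\qquad q=\frac{e^\sigma-1}{e^\xi-1}.$$
Since $a-p=[(z-x^*)-p(S-S^*)]/S$, we have
$$\begin{aligned}g(z)-g^*&=-\frac\beta{S^2}\big[(z-x^*)-(p-\chi)(S-S^*)\big]\\&=-\frac{\beta(S^*+K\tau)}{S^2}\,(e^\xi-1)\,\big[\pi-(p-\chi)q\big].\end{aligned}\tag{11}$$
The bound $y^*\ge1/H$ gives $\psi(p)\ge c$, so $c\sqrt\tau\le\chi\le C$. Also $\pi\ge c\tau$ and $\pi\ge p-C\tau$. Hence the last bracket in (11) is at least $c\tau$ at $q=0$ and at $q=1$. It is affine in $q$, with slope at most $C$ in absolute value.

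We have
$$|\xi|\le(1+|\xi|)\,|e^\xi-1|\le2\ln\Lambda\,|e^\xi-1|,$$
and $e^\sigma\le C$. The hypothesis on $\sigma$ therefore places $q$ within $C\Lambda^{-2}\ln\Lambda$ of $[0,1]$. So the bracket is at least $c\tau$ at the actual value of $q$.

By (2), $\operatorname{sign}(\xi)g^*\le0$. Now (11) gives
$$\operatorname{sign}(\xi)g(z)\le-c\tau|\xi|/\ln\Lambda\le-|\xi|/\Lambda^2.\qquad∎$$

#### 4) Self-play

Draw all labels in advance. We work on the event that every block is good for every node, and that each block has at most $(2KM+1)\gamma n$ rounds in which some node probes. By Lemma 2 and Hoeffding's inequality, this event fails with probability at most $\sum_j(K+1)Ne^{-L_j/2}\le\delta$.

For each task, apply the notation of step 3 to the anchors. Put
$$\mu=\Lambda^3\eta,\qquad P=\max\{\mu,\max_k\xi_k\},\qquad Q=\max\{\mu,\max_k(-\xi_k)\},\qquad W=P+Q.$$
Let $\Pi$ be the product of the two largest numbers $z_k+\tau$. We prove by induction that, at the start of each block, no node has switched and every task satisfies:

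- **(I1)** $W\le\Lambda^7\eta$.
- **(I2)** $\Pi\ge\tau/(8H^3)$.
- **(I3)** $|g_k^*||z_k-x_k^*|\le\Lambda^{17}\eta^2$ for all $k$.

These hold initially, since $\eta_0=\Lambda^{-5}$ and $|g_k^*|\le C$. Condition (I1) implies $|z_k-x_k^*|\le2\Lambda^7\eta\le r$. Condition (I2) implies $S\ge\sqrt\Pi-\tau\ge\sqrt\tau/(4H^2)$, as Lemma 3 requires.

*No node switches.* Let $\Phi_v$ be the function $F_v^t$ evaluated with all opponents at their anchors. Put $G_v=\sup_{[0,\bar s_v]}\Phi_v\ge0$.

Up to and including the round of a first switch, $F_v^t=\Phi_v$ unless an opponent probes. In any case, $|F_v^t-\Phi_v|\le Cr^2$. Indeed, if $r\le1/(4HK)$, all opposing totals involved are at least $1/(2H)$, and the bound follows from $|\partial_yg|\le C$. For larger $r$, it follows from boundedness.

These differences, summed over the rounds and divided by $n$, are at most $C\gamma r^2\le\theta/10$. So (7) gives
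$$V_v^t\le G_v+\theta/5.$$
By Lemma 1(iii), (I1) and (I3), we have $G_v\le\Lambda^{17}\eta^2+C\Lambda^{14}\eta^2$. Hence $V_v^t<\Theta$, and no node switches. At the end of the block, (6) also gives $G_v\le2V_v^n+\theta$.

*How the anchors move.* For a fixed task and a sign $\varsigma$, we obtain two rules.

- **(M1)** If $\varsigma g_k(z)\ge\eta$, node $k$ does not move in direction $-\varsigma$. If also $G_\varsigma>3\theta$, it moves in direction $\varsigma$.
- **(M2)** If $\varsigma g_k(z)\ge\Lambda\eta/2$ and $z_k+\varsigma\eta\in[0,1]$, node $k$ moves in direction $\varsigma$.

For (M1), concavity gives $G_{-\varsigma}=0$, so that score is at most $\theta/5$. The other score exceeds $\theta$ when $G_\varsigma>3\theta$.

For (M2), consider a step of length $s=\eta/\Lambda^2$. The total bid stays above $c\sqrt\tau$ along it. By Lemma 1(ii), the marginal utility changes by at most $C\Lambda s\le\eta$. So $G_\varsigma\ge s\Lambda\eta/4>3\theta$, and (M1) applies.

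*Preservation of (I2).* If $S>1/(4H^2)$, then $\Pi\ge\tau/(4H^3)$, and one update multiplies $\Pi$ by at least $e^{-2\eta}\ge1/2$.

Otherwise, the node with the second-largest anchor has share at most $1/2$, so its marginal utility is at least $2H-H$. By (M2), its shifted anchor is multiplied by $e^\eta$. The largest shifted anchor is multiplied by at least $e^{-\eta}$. Hence $\Pi$ does not decrease.

*Preservation of (I1).* Let primes denote values after the update, with $\mu$ held fixed. Each of $\xi_k$, $\sigma$, $P$ and $Q$ changes by at most $\eta$. We claim that
$$\sigma\ge-\frac P{2\Lambda^2}\ \Longrightarrow\ P'\le\max(\mu,P-\eta),\qquad\sigma\le\frac Q{2\Lambda^2}\ \Longrightarrow\ Q'\le\max(\mu,Q-\eta).\tag{12}$$

For the first implication, only nodes with $\xi_k>P-2\eta$ matter. Such a node has $\xi_k\ge P/2\ge\mu/2$ and
$$-\xi_k/\Lambda^2\le\sigma\le P\le\xi_k+\xi_k/\Lambda^2.$$
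Lemma 3 gives $g_k\le-\Lambda\eta/2$. Also $z_k-x_k^*\ge\tau\xi_k\ge\eta$. By (M2), $\xi_k$ falls by $\eta$, and no clipping occurs because $\xi_k>\eta$. The second implication is symmetric.

Now suppose that $W\ge\Lambda^6\eta$. By symmetry, assume $\sigma\ge0$. There are two cases.

- If $\sigma\le Q/(2\Lambda^2)$, both implications in (12) apply. Neither $P$ nor $Q$ increases, and the larger one falls by at least $\eta$. So $W'\le W-\eta$.
- If $\sigma>Q/(2\Lambda^2)$, then $P\ge\sigma$ gives $P\ge W/(3\Lambda^2)\ge\mu+\eta$. So $P'\le P-\eta$ and $W'\le W$. Moreover, $\sigma>\eta$, so $\sigma'>0$.

During consecutive blocks of the second kind, $\sigma$ keeps its sign. The same one of $P,Q$ therefore falls by at least $\eta$ each time, and such a run has at most $\Lambda^7$ blocks.

Consequently, while $W\ge\Lambda^6\eta$, it never increases, and it falls by at least $\eta$ in every $\Lambda^7+1$ blocks. It drops below $\Lambda^6\eta$ within $\Lambda^7(\Lambda^7+1)\le N$ blocks. From then on, $W\le(\Lambda^6+2)\eta\le\Lambda^7\eta/2$.

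This proves (I1) throughout the epoch. It also proves (I1) at the start of the next epoch, where $\eta$ and $\mu$ are halved.

*Preservation of (I3).* Consider the start of a block in epoch $j$, and write $\eta=\eta_j$. If $|g_k^*|\le\Lambda^9\eta$, then (I3) follows from (I1).

Otherwise $\eta\le C\Lambda^{-9}$, so $j\ge1$. By (2), $x_k^*$ is the endpoint of $[0,1]$ in the direction $\varsigma=\operatorname{sign}g_k^*$. Since the start of epoch $j-1$, all anchors have been within $4\Lambda^7\eta\le C\Lambda^{-2}$ of equilibrium. By Lemma 1(ii), throughout that period,
$$\varsigma g_k\ge|g_k^*|/2\ge\eta_{j-1}$$
on the segment from $z_k$ to $x_k^*$, with the opponents at their anchors. By (M1), node $k$ never moved away from $x_k^*$.

Epoch $j-1$ has more than $\Lambda^7$ blocks. So in that epoch the node either reached $x_k^*$ or stayed in place after some block. In the latter case, (M1) gives, for that block,
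$$\tfrac12|g_k^*||z_k-x_k^*|\le G_\varsigma\le3\theta_{j-1}.$$
The distance has not increased since, so (I3) holds in both cases. This completes the induction.

*The rates.* In epoch $j$, every submitted bid is within $2r=2\Lambda^{14}2^{-j}$ of its equilibrium value. A round $t$ in this epoch satisfies $t\le2Nn_j$, so $4^{-j}\le\Lambda^{62}L_j^2/\sqrt t$. Together with $L_j\le C\Lambda\ln(et/\delta)$, this proves the distance bound in (ii). The bound on $D_k$ follows from (4) and (10). ∎

### F. Proof of Proposition 5

Write a profile as $(x,y)$. Give node 2 the parameters $\epsilon_2=2$ and $\kappa_2=1$, so that $y=1$ is dominant. Let
$$\omega(b)=\frac{e^{-b/(1+b)}}{(1+b)^2},\qquad h=\frac{T^{-1/4}}4,\qquad b_0=\frac12,\qquad b_1=\frac12+h.$$
In instance $i\in\{0,1\}$, set
$$\epsilon_1=1+\tfrac12\big(\omega(b_i)-\omega(b_0)\big),\qquad\kappa_1=\epsilon_1+\omega(b_i).$$
The equilibrium is $\mathbf X_i^*=(b_i,1)$. Put $Z_i=\sum_{t\le T}\|\mathbf X^t-\mathbf X_i^*\|^2$. Then $Z_0+Z_1\ge Th^2/2$.

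Only node 1's observations differ between the instances. Their means differ by $(\omega(b_1)-\omega(b_0))(y/2-x)$. We have $|\omega'|\le1$ on $[1/2,1]$ and $(y/2-x)^2\le2\|(x,y)-\mathbf X_0^*\|^2$. The chain rule for relative entropy therefore gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le h^2\,\mathbb E_0Z_0.$$

Suppose that $\mathbb E_0Z_0\le Th^2/16$. The divergence is then at most $1/4096$. By Markov's inequality, the event $Z_0\le Th^2/4$ has probability at least $3/4$ under $\mathbb P_0$. By Pinsker's inequality, it has probability at least $1/2$ under $\mathbb P_1$. Hence $\mathbb E_1Z_1\ge Th^2/8$. In all cases,
$$\max_i\mathbb E_iZ_i\ge Th^2/16=\sqrt T/256.$$

In each round, node 2 can gain at least $1-y$ by deviating. If $y\ge1/2$, Lemma 1(ii) shows that node 1 can gain at least $c(x-b_i)^2-C(1-y)$. Both best deviation gains are nonnegative, so their sum is at least $c\|(x,y)-\mathbf X_i^*\|^2$ for every profile. Thus $D_1+D_2\ge cZ_i$.

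Finally, if node 2 always bids $1$, then $D_2=0$ and $R_1=D_1$. This gives the last assertion. ∎
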